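# Random feature regression with heavy-tailed weights: exact spectrum and test error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dimension, width and sample size diverge proportionally, the spectrum and the test error of random feature (RF) models are known exactly for light-tailed weights. Each neuron then acts as a linear function of the input plus noise. For Stable or sparse weights, only the moments of the limiting spectrum have been computed, and only for bounded, smooth, odd activations. For these weights and any Lipschitz activation, we obtain both the spectrum and the test error of ridge regression from the unique solution of a distributional equation for a random operator. Each neuron now acts as an *additive* function of the input plus noise. As a consequence, heavy-tailed RFs can learn nonlinear additive targets with width and sample size linear in the dimension, but they do not learn interactions between coordinates.

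## 1 Introduction

An RF model is a neural network whose hidden weights are sampled and frozen, so that only a linear readout is fitted. It is a standard model of learning in the proportional regime, where the input dimension $d$, the width $p$ and the sample size $n$ diverge at the same rate. Pennington and Worah (2017) and Benigni and Péché (2021) found the limiting spectrum of its Gram matrix, the conjugate kernel. Mei and Montanari (2022) found its test error. These results are summarized by Gaussian equivalence (Hu and Lu, 2023; see Schröder et al., 2023, for deep models): a neuron may be replaced by a linear function of the input plus independent noise. In particular, only the linear part of the target is learned (Ghorbani et al., 2021).

Gaussian equivalence needs weight vectors that are spread over all coordinates. This fails for two classical choices, Stable weights (Neal, 1996; Favaro et al., 2020) and sparse weights (Hashemi et al., 2023). The closest work to ours is Guionnet and Piccolo (2025). For such weights and a bounded, smooth, odd activation, they show that the spectrum converges to a new law, which they describe through its moments. Takanami et al. (2026) study the related problem of linear regression with a Stable design, by the replica method. To our knowledge, three questions have remained open: i) a closed equation for the spectrum; ii) activations such as ReLU; iii) the test error, and with it the class of functions that is learned. We answer all three. The mechanism is that two neurons typically share at most one coordinate on which both have a large weight, so they are correlated only through their additive parts.

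Our proofs use Poisson trees (Aldous and Steele, 2004), as Bordenave et al. (2011) did for heavy-tailed matrices. Uniqueness comes from a double-counting argument of the type used by Salez (2013). We also use the leave-one-out method (Bai and Zhou, 2008), the relation between training and test error (Hastie et al., 2022; Wei et al., 2022), and the eigenvalue multiplicity argument for quasirandom groups (Gowers, 2008).

Section 2 fixes the notation, Section 3 gives the model, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials (SM).

## 2 Notation and definitions

Fix a law $\mu$ on $\mathbb R$ with mean $0$, variance $1$ and finite fourth moment, and let $H=\{h\in L^2(\mu):\int h\,d\mu=0\}$. We write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$, and $\preceq$ for the order of quadratic forms. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. The projection of $t\in\mathbb R$ on $[-T,T]$ is $[t]_T$.

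For $f\in L^2(\mu^d)$ let $f_a=\mathbb E[f\mid x_a=\cdot\,]-\mathbb Ef\in H$. The Hoeffding decomposition gives the orthogonal sum
$$f=\mathbb Ef+\sum_{a=1}^d f_a(x_a)+f^\perp ,$$
where $f^\perp=\sum_{|J|\ge2}f_J$ collects the interactions. We write $f^{\rm sym}$ for the average of $f$ over the even permutations of the coordinates.

Let $\phi$ be $1$-Lipschitz. A *neuron* consists of a bias $b$ and weights $(w_j)$ with $\sum_jw_j^2<\infty$. Its output is $z=\phi(b+\sum_jw_jx_j)$, with $x_j$ iid from $\mu$. Integrating over the $x_j$ only, define
$$v_j=\mathbb E[z\mid x_j=\cdot\,]-\mathbb Ez\in H,\qquad V=\operatorname{Var}z,\qquad D=V-\sum_j\|v_j\|^2\ge0 .$$
Since $v_j$ is $|w_j|$-Lipschitz, $\|v_j\|\le|w_j|$.

## 3 Heavy-tailed random features

**Ridge regression.** For $x\sim\mu^d$ the features are $z_i(x)=\phi(b_i+\sum_aW_{ia}x_a)$, $i\le p$. We observe $n$ iid pairs $(x^k,y_k)$ with $y_k=f(x^k)+\eta_k$. The noise is independent and centered, and has a fixed law with finite fourth moment. With $Z_{ki}=z_i(x^k)$ and $\lambda>0$, let
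$$\hat\theta=\arg\min_\theta\ \|y-Z\theta\|^2+d\lambda\|\theta\|^2 .$$
For a new pair $(x^0,y_0)$, the test error with predictions clipped at $T\in(0,\infty]$ is
$$\mathcal R_d(T)=\mathbb E\big(y_0-[\langle\hat\theta,z(x^0)\rangle]_T\big)^2 .$$
The expectation is over the parameters and the data. We let $d\to\infty$ with $p/d\to\psi$ and $n/d\to\tau$, both in $(0,\infty)$.

**Assumptions on the weights, the activation and the target.**

**H1)** The biases are iid with a fixed law. Independently, the $W_{ia}$ are iid copies of a variable $W$ whose law depends on $d$. There is a measure $\nu$ on $\mathbb R\setminus\{0\}$ with $\int\min(w^2,1)\,d\nu<\infty$ such that $d\,\mathbb Eh(W)\to\int h\,d\nu$ for every bounded continuous $h$ vanishing near $0$. Moreover,
$$\lim_{\epsilon\to0}\limsup_{d\to\infty}d\,\mathbb E[W^2\mathbf 1_{|W|\le\epsilon}]=0 .$$

**H2)** $\phi$ is $1$-Lipschitz.

**H3)** The target $f$ is deterministic and may depend on $d$. It satisfies $\sup_d\mathbb Ef^4<\infty$ and $\|f^{\rm sym}\|\to0$. Also $\sum_af_a\otimes f_a\to Q$ in trace norm, and $\|f^\perp\|^2+\mathbb E\eta^2\to\rho^2$.

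H1 holds if $d^{1/\alpha}W$ has a fixed symmetric $\alpha$-Stable law with $0<\alpha<2$, in which case $\nu(dw)=c|w|^{-1-\alpha}dw$. It also holds, with $\nu$ finite, if $W$ is drawn from a fixed law with probability $c/d$ and is zero otherwise. An example for H3 is $f=\sum_a\gamma_ah(x_a)$ with $h\in H\cap L^4(\mu)$, $\|\gamma\|=1$ and $\sum_a\gamma_a=o(\sqrt d)$. There $Q=h\otimes h$.

## 4 Main theorems: proportional limits

A *Poisson neuron* has a bias as in H1 and, independently, weights that form a Poisson process of intensity $\nu$. Fix $\kappa>0$. Let $M$ be a random operator on $H$ with $0\preceq M\preceq I$, and let $M_j$ and $M_{ij}$ be iid copies of it, independent of everything else. For a Poisson neuron set
$$g=\Big(\kappa+D+\sum_j\langle v_j,M_jv_j\rangle\Big)^{-1}.\tag1$$

Next let $(w_{i0})_i$ be a Poisson process of intensity $\psi\nu$. Form neuron $i$ by adding the weight $w_{i0}$, with index $0$, to an independent Poisson neuron. Let $v_{ij}$ and $D_i$ be the quantities of Section 2 for this enlarged neuron. Our equation is
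$$M\overset{d}{=}\Big(I+\sum_ig_i^\circ\,v_{i0}\otimes v_{i0}\Big)^{-1},\qquad g_i^\circ=\Big(\kappa+D_i+\sum_{j\ne0}\langle v_{ij},M_{ij}v_{ij}\rangle\Big)^{-1}.\tag2$$
The series converges in trace norm, because $\sum_iw_{i0}^2<\infty$ a.s.

**Theorem 1** [SM A]. *For every $\kappa>0$, exactly one law solves (2).*

For this solution define
$$\delta(\kappa)=\psi(1-\kappa\,\mathbb Eg),\qquad \bar M(\kappa)=\mathbb EM,\qquad \mathcal L(\kappa)=\rho^2+\operatorname{tr}(Q\bar M(\kappa)).$$

**Theorem 2** [SM B]. *Assume H1–H3. The functions $\delta$ and $\mathcal L$ are analytic, and*
$$\lambda/\kappa+\delta(\kappa)=\tau\tag3$$
*has a unique solution $\kappa=\kappa(\lambda)>0$.*

*(a) The empirical spectral distribution of $ZZ^\top/d$ converges weakly, a.s., to the probability measure $\varsigma$ on $[0,\infty)$ determined by*
$$\int\frac{\varsigma(dt)}{t+\lambda}=\frac1{\tau\kappa(\lambda)},\qquad\lambda>0 .$$

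*(b) With derivatives in $\kappa$ evaluated at $\kappa(\lambda)$, let*
$$\mathcal R=\frac{\mathcal L-\kappa\mathcal L'}{1-(\kappa\delta)'/\tau}.\tag4$$
*Then $\lim_{T\to\infty}\limsup_{d\to\infty}|\mathcal R_d(T)-\mathcal R|=0$. If $\phi$ is bounded, then also $\mathcal R_d(\infty)\to\mathcal R$.*

For linear $\phi$, all the $v_j$ are multiples of one function. Equation (2) then becomes scalar and describes heavy-tailed covariance matrices (Belinschi et al., 2009). For nonlinear $\phi$ the $v_j$ can span $H$, which changes what is learned.

**Theorem 3** [SM C]. *Assume H1–H3.*

*(a) Interactions are not learned: $\mathcal R\ge\rho^2$ for all $\psi,\tau,\lambda$.*

*(b) Suppose that $\phi$ is not affine, that the bias law has support $\mathbb R$, and that the support of $\nu$ contains $(0,\infty)$. Then the whole additive part is learned: for every $Q$ and $\lambda$,*
$$\lim_{\psi\to\infty}\lim_{\tau\to\infty}\mathcal R=\rho^2 .$$

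*(c) Suppose that $\phi$ is bounded, and let $\mathcal K=\mathbb E\sum_jv_j\otimes v_j$ for a Poisson neuron. If $\lambda=\psi\bar\lambda$ and $\psi\to\infty$, then*
$$\mathcal R\to\frac{\rho^2+k^2\operatorname{tr}\big(Q(\mathcal K+k)^{-2}\big)}{1-\tau^{-1}\operatorname{tr}\big(\mathcal K^2(\mathcal K+k)^{-2}\big)},\qquad\text{where}\quad\frac{\bar\lambda+\mathbb ED}{k}+\operatorname{tr}\big(\mathcal K(\mathcal K+k)^{-1}\big)=\tau .$$

Part (b) covers ReLU and $\tanh$ with symmetric Stable weights and biases. It applies to additive targets orthogonal to all linear functions, on which a noisy linear model cannot beat the zero predictor. In part (c), the interaction variance $\mathbb ED$ of the neurons acts as an extra ridge.

**Deep networks.** Now let $z$ be the last of $L$ layers $z^{(l)}=\phi(W^{(l)}z^{(l-1)}+b^{(l)})$, with $z^{(0)}=x$. The widths satisfy $p_l/d\to\psi_l\in(0,\infty)$, and $\psi=\psi_L$.

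**Theorem 4** [SM D]. *Assume H2 and H3, with $\phi$ bounded. Assume that the layers are independent and that each satisfies H1 with symmetric weights. Then there are functions $\delta$ and $\bar M$, with $0\preceq\bar M\preceq I$ and not depending on the target or on $\tau$, for which Theorem 2 holds, with convergence in probability in (a). Again $\mathcal R\ge\rho^2$.*

## 5 Conclusions

For Stable and sparse weights, one operator equation determines the spectrum and the test error of RF ridge regression. Additive functions take the place that linear functions have for light-tailed weights.

The results have the following limits. The test error is averaged over parameters and data, and for unbounded activations we clip predictions at a level that is sent to infinity last. H1 excludes weights with a Gaussian component, and H3 excludes a permutation-invariant component of the target, including a nonzero mean. For deep networks, $\delta$ and $\bar M$ are obtained as limits over Poisson trees, and we do not reduce them to a single equation.

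## References

- Aldous, D. and Steele, J. M. (2004). The objective method. In *Probability on Discrete Structures*.
- Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica*.
- Belinschi, S., Dembo, A. and Guionnet, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. *Comm. Math. Phys.*
- Benigni, L. and Péché, S. (2021). Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.*
- Bordenave, C., Caputo, P. and Chafaï, D. (2011). Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. *Ann. Probab.*
- Favaro, S., Fortini, S. and Peluchetti, S. (2020). Stable behaviour of infinitely wide deep neural networks. *AISTATS*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
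- Gowers, W. T. (2008). Quasirandom groups. *Combin. Probab. Comput.*
- Guionnet, A. and Piccolo, V. (2025). Global law of conjugate kernel random matrices with heavy-tailed weights. arXiv:2502.18428.
- Hashemi, A., Schaeffer, H., Shi, R., Topcu, U., Tran, G. and Ward, R. (2023). Generalization bounds for sparse random feature expansions. *Appl. Comput. Harmon. Anal.*
- Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- van der Hofstad, R. (2024). *Random Graphs and Complex Networks*, Vol. 2.
- Hu, H. and Lu, Y. M. (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*.
- Mei, S. and Montanari, A. (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.*
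- Neal, R. M. (1996). *Bayesian Learning for Neural Networks*.
- Pennington, J. and Worah, P. (2017). Nonlinear random matrix theory for deep learning. *NeurIPS*.
- Rudin, W. (1991). *Functional Analysis*, 2nd ed.
- Salez, J. (2013). Weighted enumeration of spanning subgraphs in locally tree-like graphs. *Random Structures Algorithms*.
- Schröder, D., Cui, H., Dmitriev, D. and Loureiro, B. (2023). Deterministic equivalent and error universality of deep random features learning. *ICML*.
- Takanami, K., Takahashi, T. and Kabashima, Y. (2026). Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.
- Wei, A., Hu, W. and Steinhardt, J. (2022). More than a toy: random matrix models predict how real-world neural representations generalize. *ICML*.

---

# SUPPLEMENTARY MATERIALS

## SM: identities and inequalities

For a Poisson process $\Pi$ of intensity $\Lambda$ and measurable $F\ge0$, the Mecke formula (Last and Penrose, 2017, Ch. 4) states that
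$$\mathbb E\sum_{u\in\Pi}F(u,\Pi\setminus u)=\int\mathbb EF(u,\Pi)\,\Lambda(du).$$
We also use the ridge identity
$$\min_\theta\Big\|h-\sum_i\theta_iv_i\Big\|^2+\sum_i\frac{\theta_i^2}{g_i}=\Big\langle h,\Big(I+\sum_ig_iv_i\otimes v_i\Big)^{-1}h\Big\rangle .\tag5$$

**Lemma 1.** *Let $S=(I+AA^*)^{-1}$ and $S'=(I+A'A'^*)^{-1}$. Then $\|S-S'\|_F\le\|A-A'\|_F$ and $\|S-S'\|_F^2\le2\operatorname{rank}(A-A')$.*

*Proof.* We have $S-S'=S(A'-A)A'^*S'+SA(A'-A)^*S'$. The first bound follows from $\|SA\|,\|A'^*S'\|\le1/2$. The second follows by comparing ranks, since $\|S-S'\|\le1$. ∎

Call a feature map $z$ *$K$-local* if:

- each $z_i$ is centered and $\mathbb Ez_i^4\le K$;
- each $z_i$ depends only on a set $I_i$ of at most $K$ coordinates;
- each coordinate lies in at most $K$ of the sets $I_i$.

**Lemma 2.** *Let $z$ be $K$-local with covariance $\Sigma$. For every vector $\theta$ and symmetric matrix $A$,*
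$$\|\Sigma\|\le C_K,\qquad\mathbb E\langle\theta,z\rangle^4\le C_K\|\theta\|^4,\qquad\operatorname{Var}(z^\top Az)\le C_K\,p\|A\|^2 .$$

*Proof.* Join $i$ and $j$ if $I_i\cap I_j\ne\emptyset$. This graph has degree at most $K^2$, which bounds the absolute row sums of $\Sigma$. The fourth cumulants $c_{ijkl}$ of $z$ are bounded, and they vanish unless $\{i,j,k,l\}$ is connected. Each index lies in boundedly many connected quadruples. The claims follow from
$$\mathbb E\langle\theta,z\rangle^4=3(\theta^\top\Sigma\theta)^2+\sum c_{ijkl}\theta_i\theta_j\theta_k\theta_l,\qquad \operatorname{Var}(z^\top Az)=2\operatorname{tr}(A\Sigma A\Sigma)+\sum c_{ijkl}A_{ij}A_{kl}.\quad∎$$

## SM A

We prove Theorem 1. Let $\mathcal T$ be the random tree whose generations alternate between inputs and neurons. An input is joined to its children by weights forming a Poisson process of intensity $\psi\nu$. A neuron carries a bias and is joined to its children by weights forming a Poisson process of intensity $\nu$. The edge from a neuron to its parent has index $0$. The root may be of either type.

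For $\sigma\in\{0,1\}$ and each input $c$, put $M_c^{0,\sigma}=\sigma I$. Define $M_c^{t+1,\sigma}$ by the right side of (2), using the operators $M^{t,\sigma}$ of the grandchildren of $c$.

This recursion is increasing for $\preceq$. Hence $M_c^{t,0}\uparrow M_c^-$ and $M_c^{t,1}\downarrow M_c^+$ strongly, with $M^-_c\preceq M^+_c$. By dominated convergence both limits satisfy the recursion, so their laws solve (2).

Conversely, start the recursion from iid copies of any solution at distance $2t$ from an input root. The operator at the root has the same law and lies between $M^{t,0}$ and $M^{t,1}$. It therefore suffices to prove $M^-=M^+$ a.s.

Let $M$ be either limit. Let $M^{(i)}$ be the right side of (2) without the $i$-th term, and let $q_i=\langle v_{i0},M^{(i)}v_{i0}\rangle$. By the Sherman–Morrison formula,
$$\operatorname{tr}(I-M)=\sum_ig_i^\circ\langle v_{i0},Mv_{i0}\rangle=\sum_i\frac{q_i}{1/g_i^\circ+q_i}.$$
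Apply the Mecke formula to the children of the root. It replaces $M^{(i)}$ by an independent copy $M_0$ of $M$, and gives
$$\mathbb E\operatorname{tr}(I-M)=\psi\int\mathbb E\frac{\langle v_0,M_0v_0\rangle}{\kappa+D+\langle v_0,M_0v_0\rangle+\sum_{j\ne0}\langle v_j,M_jv_j\rangle}\,\nu(dw_0).$$
Here the neuron is a Poisson neuron with the added weight $w_0$. Now apply the Mecke formula in reverse, to the weights of a Poisson neuron:
$$\mathbb E\operatorname{tr}(I-M)=\psi\,\mathbb E\frac{\sum_j\langle v_j,M_jv_j\rangle}{\kappa+D+\sum_j\langle v_j,M_jv_j\rangle}\le\psi .$$
In passing from $M^-$ to $M^+$, the left side cannot increase and the middle expression cannot decrease. So $\mathbb E\operatorname{tr}(M^+-M^-)=0$, and $M^+=M^-$ a.s. ∎

## SM B

We prove Theorem 2 by comparison with a pruned network. Let $\epsilon\to0$ along values with $\nu(\{\pm\epsilon\})=0$. Join neuron $i$ to input $a$ if $|W_{ia}|>\epsilon$. Let $\mathcal T_\epsilon$ be the component of the root of $\mathcal T$ after deleting all weights of modulus at most $\epsilon$.

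We use the standard local limit of sparse random graphs (van der Hofstad, 2024, Ch. 3), with the weights and biases as independent marks. By H1, the marked balls of fixed radius around two fixed vertices converge jointly in law to the balls around the roots of two independent copies of $\mathcal T_\epsilon$.

Choose $K=K(\epsilon)$ with $\nu(\{\pm K\})=0$ such that, for either type of root and with probability at least $1-\epsilon$, all degrees and all moduli of weights within distance $1/\epsilon$ of the root of $\mathcal T_\epsilon$ are at most $K$. Call neuron $i$ *good* if it and its neighbours have degree at most $K$ and its weights have modulus at most $K$. Define
$$z_i^\epsilon=\phi\Big(b_i+\sum_aW_{ia}\mathbf 1_{|W_{ia}|>\epsilon}\,x_a\Big),\qquad\tilde z_i=\mathbf 1_{i\text{ good}}\,(z_i^\epsilon-\mathbb E_xz_i^\epsilon).$$
For every value of the parameters, $\tilde z$ is $K'$-local, with $K'$ depending only on $K$ and $\mu$.

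Let $S=(I+ZZ^\top/(d\lambda))^{-1}$. The vector of training residuals is $r=Sy$, and $F=y^\top Sy/n$ is the minimum of the ridge objective divided by $n$. A tilde denotes the same objects for $\tilde z$.

Given the parameters, let $\Sigma$ be the covariance of $\tilde z$ and let $\beta=\mathbb E_x[f\tilde z]$. On $L^2(\mu^d)$ let $G=(I+\kappa^{-1}\sum_i\tilde z_i\otimes\tilde z_i)^{-1}$. Define its blocks $G_{ac}$ on $H$ by $\langle h,G_{ac}h'\rangle=\langle h(x_a),Gh'(x_c)\rangle$. Finally set
$$\delta_{d,\epsilon}(\kappa)=\tfrac1d\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1},\qquad\mathcal L_{d,\epsilon}(\kappa)=\mathbb Ey_1^2-\beta^\top(\Sigma+\kappa)^{-1}\beta=\mathbb E\eta^2+\langle f,Gf\rangle .$$

The proof rests on four statements.

- **L1)** $\lim_{\epsilon\to0}\limsup_d\big\{n^{-1}\mathbb E\|S-\tilde S\|_F^2+\mathbb E(r_1-\tilde r_1)^2\big\}=0$.
- **L2)** As $d\to\infty$, $\delta_{d,\epsilon}(\kappa)$ converges in probability to a constant $\delta_\epsilon(\kappa)$, and $\mathbb EG_{11}$ converges weakly to an operator $\bar M_\epsilon(\kappa)$. Moreover, $\mathbb E\mathcal L_{d,\epsilon}\to\mathcal L_\epsilon:=\rho^2+\operatorname{tr}(Q\bar M_\epsilon)$.
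- **L3)** As $\epsilon\to0$, $\delta_\epsilon(\kappa)\to\delta(\kappa)$, and $\bar M_\epsilon(\kappa)\to\bar M(\kappa)$ weakly.
- **L4)** Let $\kappa_\epsilon$ solve (3) with $\delta_\epsilon$ in place of $\delta$, and let $s_\epsilon=\lambda/(\tau\kappa_\epsilon)$. Then $\tilde S_{11}\to s_\epsilon$ in probability, $\mathbb E\tilde F\to s_\epsilon\mathcal L_\epsilon(\kappa_\epsilon)$, and $\sup_d\mathbb E\tilde r_1^4<\infty$.

### Proof of L1

Let $E_{ki}=\mathbf 1_{i\text{ good}}(z_i-z_i^\epsilon)(x^k)$. By H2, $\mathbb EE_{ki}^2\le d\,\mathbb E[W^2\mathbf 1_{|W|\le\epsilon}]$. The rank of $Z-\tilde Z-E$ is at most one plus the number of neurons that are not good, and that number has mean at most $(\epsilon+o(1))p$. Lemma 1 and H1 give the claim for $B=S-\tilde S$.

Next, $\mathbb E(r_1-\tilde r_1)^2=n^{-1}\mathbb E\|By\|^2$. Put $f^\circ=f-f^{\rm sym}$, and split $y$ into the contributions of $f^\circ$, $f^{\rm sym}$ and the noise. Since $\|B\|\le1$, the last two contribute at most $\|f^{\rm sym}\|^2$ and $\mathbb E\eta^2\,n^{-1}\mathbb E\|B\|_F^2$.

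Apply the same permutation to the columns of $W$ and to the coordinates of every sample. This preserves their joint law and leaves $B$ unchanged. Averaging over a uniform even permutation $\pi$, the contribution of $f^\circ$ is therefore
$$n^{-1}\mathbb E\operatorname{tr}(B^2C),\qquad C_{kl}=\mathbb E_\pi f^\circ(\pi x^k)f^\circ(\pi x^l).$$
We have $\mathbb EC_{kk}^2\le\mathbb E(f^\circ)^4=O(1)$. For $k\ne l$ we have $\mathbb EC_{kl}^2=\operatorname{tr}\Xi^2$, where $\Xi=\mathbb E_\pi(f^\circ\circ\pi)\otimes(f^\circ\circ\pi)$.

The operator $\Xi$ commutes with the alternating group, and its range contains no nonzero invariant vector. For $d\ge6$, every nontrivial irreducible representation of this group has dimension at least $d-1$. So every nonzero eigenvalue of $\Xi$ has multiplicity at least $d-1$, and
$$\operatorname{tr}\Xi^2\le(\operatorname{tr}\Xi)^2/(d-1)=O(1/d).$$
Hence $\mathbb E\|C\|_F^2=O(n)$, uniformly in $\epsilon$. The bound $\operatorname{tr}(B^2C)\le\|B\|_F\|C\|_F$ and Cauchy–Schwarz complete the proof.

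### Proof of L2

Since $\|\Sigma\|$ is bounded, $(\Sigma+\kappa)^{-1}$ is approximated in norm by fixed polynomials in $\Sigma$, uniformly in $d$. Thus $(\Sigma+\kappa)^{-1}_{ii}$ is a uniform limit of bounded functions of balls around $i$. These functions are a.s. continuous in the marks under the limit law.

The same holds for $\langle h,G_{11}h\rangle=\|h\|^2-\beta_h^\top(\Sigma+\kappa)^{-1}\beta_h$, because $\beta_h=\mathbb E_x[h(x_1)\tilde z]$ is supported on $\{i:1\in I_i\}$. Local convergence gives the convergence of both expectations. The asymptotic independence of two balls gives $\operatorname{Var}\delta_{d,\epsilon}\to0$.

For the last claim, first note that
$$\langle\tilde z_i,f^\perp\rangle^2\le\|\tilde z_i\|^2\sum_{J\subset I_i,\ |J|\ge2}\|f_J\|^2 .$$
The coordinates are exchangeable and $|I_i|\le K'$, so $\mathbb P(J\subset I_i)=O(d^{-2})$ uniformly over $|J|\ge2$. The part of $\beta$ due to $f^\perp$ thus has mean squared norm $O(1/d)$. Also $\mathbb Ef=\mathbb Ef^{\rm sym}\to0$. With $A_0=\mathbb EG_{11}$ and $A_1=\mathbb EG_{12}=A_1^*$, we obtain
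$$\mathbb E\mathcal L_{d,\epsilon}=\rho^2+\sum_a\langle f_a,(A_0-A_1)f_a\rangle+\Big\langle\sum_af_a,\,A_1\sum_af_a\Big\rangle+o(1).$$
Testing $0\preceq\mathbb EG\preceq I$ on $\sum_ah(x_a)$ gives $0\preceq A_0+(d-1)A_1\preceq I$, so $\|A_1\|\le1/(d-1)$. Each additive component of $f^{\rm sym}$ equals $d^{-1}\sum_af_a$, so $d^{-1}\|\sum_af_a\|^2\le\|f^{\rm sym}\|^2\to0$. The terms with $A_1$ therefore vanish in the limit, and H3 gives $\sum_a\langle f_a,A_0f_a\rangle\to\operatorname{tr}(Q\bar M_\epsilon)$.

### Proof of L3

Fix $t\ge1$ and take $\epsilon$ small. With probability at least $1-\epsilon-o(1)$, the ball of radius $2t+3$ around input $1$ is a tree in which all neurons are good. Work on this event.

Let $N$ be the set of neurons within distance $2t-1$ of the root. For $i\in N$ write $\tilde z_i=\sum_cv_{ic}(x_c)+u_i$, where $\|u_i\|^2=D_i$. The function $u_i$ is orthogonal to all additive functions. It is also orthogonal to every other feature, because no other neuron shares two inputs with $i$.

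By (5),
$$\langle h,G_{11}h\rangle=\min_\theta\Big\|h(x_1)-\sum_i\theta_i\tilde z_i\Big\|^2+\kappa\|\theta\|^2 .\tag6$$
Write $|c|$ for the distance of input $c$ from the root. For $\sigma\in\{0,1\}$ set
$$J_\sigma(\theta)=\Big\|h-\sum_{i\in N}\theta_iv_{i1}\Big\|^2+\sum_{0<|c|<2t}\Big\|\sum_{i\in N}\theta_iv_{ic}\Big\|^2+\sigma\sum_{|c|=2t}\Big\|\sum_{i\in N}\theta_iv_{ic}\Big\|^2+\sum_{i\in N}(\kappa+D_i)\theta_i^2 .$$
If $\theta$ is supported on $N$, the objective in (6) equals $J_1(\theta)$. For arbitrary $\theta$ it is at least $J_0(\theta)$. This is Bessel's inequality for the functions $u_i$ with $i\in N$ and the spaces of centered functions of $x_c$ with $|c|<2t$.

Minimize $J_\sigma$ from the leaves to the root, using (5) at each input. A neuron with coefficient $\theta_i$ and its descendants cost $\theta_i^2/g_i^\circ$, so each step is exactly the recursion (2). Hence
$$\langle h,M^{t,0}h\rangle\le\langle h,G_{11}h\rangle\le\langle h,M^{t,1}h\rangle,$$
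with the iterates of SM A computed on the ball.

Around a neuron $i$, use instead
$$1/(\Sigma+\kappa)^{-1}_{ii}=\min_{\theta:\,\theta_i=1}\Big\|\sum_j\theta_j\tilde z_j\Big\|^2+\kappa\|\theta\|^2 .$$
The same argument places $(\Sigma+\kappa)^{-1}_{ii}$ between the two values of (1) obtained from $M_j^{t,1}$ and $M_j^{t,0}$. Note that $\mathbb E\delta_{d,\epsilon}=(p/d)(1-\kappa\,\mathbb E(\Sigma+\kappa)^{-1}_{11})$. Letting $d\to\infty$ therefore bounds $\bar M_\epsilon$ and $\delta_\epsilon$ on both sides, up to $O(\epsilon)$, by the corresponding expectations for the iterates on $\mathcal T_\epsilon$.

As $\epsilon\to0$, these iterates converge a.s. in norm to those on $\mathcal T$, by induction on $t$. Indeed, the output of each pruned neuron converges in $L^2$, so its $(v_j)_j$ converges in $\ell^2(H)$ and its $D$ converges. Hence each $g_i^\circ$ converges. The $i$-th term in (2) has trace at most $w_{i0}^2/\kappa$, so the series converges by domination.

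Finally let $t\to\infty$. By SM A the upper and lower bounds have the same limit.

### Proof of L4

Condition on the parameters and drop the tildes. All bounds below are uniform in the parameters, by Lemma 2. Put $\zeta=z(x^1)$ and $P=(Z^\top Z+d\lambda)^{-1}$. Let $P_1$ and $\hat\theta_1$ be computed without the first sample, and let $e=y_1-\langle\hat\theta_1,\zeta\rangle$. The Sherman–Morrison formula gives
$$S_{11}=\frac1{1+\zeta^\top P_1\zeta},\qquad P\zeta=S_{11}P_1\zeta,\qquad r_1=S_{11}e,\qquad\hat\theta-\hat\theta_1=P_1\zeta\,r_1 .\tag7$$
Since $\|\hat\theta_1\|^2\le\|y\|^2/(d\lambda)$, Lemma 2 gives $\mathbb Er_1^4\le\mathbb Ee^4=O(1)$.

Let $m=\mathbb E\operatorname{tr}(\Sigma P_1)=O(1)$, $s=1/(1+m)$ and $\kappa_d=d\lambda/(ns)$. Changing one sample changes $\operatorname{tr}(\Sigma P_1)$ by $O(1/d)$. The Efron–Stein inequality and Lemma 2 then give $\mathbb E(S_{11}-s)^2=O(1/d)$.

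By (7), $I=n\,\mathbb E[S_{11}P_1\zeta\zeta^\top]+d\lambda\,\mathbb EP$. Multiply by $A=\Sigma(\Sigma+\kappa_d)^{-1}$ and take traces. Replacing $S_{11}$ by $s$ and $P$ by $P_1$ costs $O(\sqrt d)$, so
$$\operatorname{tr}A=ns\,\mathbb E\operatorname{tr}\big(P_1(\Sigma+\kappa_d)A\big)+O(\sqrt d)=n(1-s)+O(\sqrt d).$$
That is, $\lambda/\kappa_d+\delta_{d,\epsilon}(\kappa_d)=\tau+o(1)$. The function $\lambda/\kappa+\delta_\epsilon(\kappa)$ is continuous and decreases strictly from $\infty$ to $0$. By L2 and monotonicity, $\kappa_d\to\kappa_\epsilon$ and $s\to s_\epsilon$ in probability.

The normal equations give $d\lambda\,\mathbb E\hat\theta=n\,\mathbb E[\zeta r_1]$. Test this against a unit vector and use (7), Lemma 2 and Hölder's inequality. In Euclidean norm, the result is
$$\kappa_d\,\mathbb E\hat\theta_1=\beta-\Sigma\,\mathbb E\hat\theta_1+O(d^{-1/2}).$$
Consequently
$$\mathbb EF=\mathbb E[y_1r_1]=s\big(\mathbb Ey_1^2-\beta^\top\mathbb E\hat\theta_1\big)+o(1)=s\,\mathcal L_{d,\epsilon}(\kappa_d)+o(1).$$
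The functions $\mathcal L_{d,\epsilon}$ are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. Averaging over the parameters and using L2 completes the proof.

### Conclusion: L1 + L2 + L3 + L4

The function $\mathbb E\delta_{d,\epsilon}$ is a mixture of the functions $t/(t+\kappa)$, $t\ge0$, with bounded total mass. Likewise $\mathbb E\mathcal L_{d,\epsilon}$ is a mixture of the functions $\kappa/(t+\kappa)$. Both are uniformly bounded on $\operatorname{Re}\kappa>0$. By Vitali's theorem, $\delta$ and $\mathcal L$ are analytic, and $\delta_\epsilon\to\delta$ and $\mathcal L_\epsilon\to\mathcal L$ locally uniformly.

Moreover, $\delta$ is nonincreasing, while $\kappa\delta$ and $\mathcal L$ are nondecreasing and concave. By (1), $\delta(\kappa)\le\psi\,\mathbb E[V/(\kappa+V)]\to0$ as $\kappa\to\infty$. So (3) has a unique solution, which is smooth in $\lambda$, and $\kappa_\epsilon\to\kappa$.

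Put $s=\lambda/(\tau\kappa)$. By exchangeability of the samples, $\mathbb E(S_{11}-\tilde S_{11})^2\le n^{-1}\mathbb E\|S-\tilde S\|_F^2$ and $\mathbb EF=\mathbb E[y_1r_1]$. Thus L1 and L4 give
$$S_{11}\to s\ \text{ in probability},\qquad\mathbb EF\to F_\infty(\lambda):=\frac{\lambda\mathcal L(\kappa)}{\tau\kappa}.$$
They also show that $r_1^2$ is uniformly integrable, since $r_1$ is approximated in $L^2$ by variables bounded in $L^4$.

**Spectrum.** We have $n^{-1}\mathbb E\operatorname{tr}S\to s$. Changing one sample or one neuron changes $\operatorname{tr}S$ by at most $2$. By McDiarmid's inequality and Borel–Cantelli, a.s. $n^{-1}\operatorname{tr}S\to s$ for all rational $\lambda>0$. This is convergence of the Stieltjes transforms. No mass escapes, because $s=1-\delta(\kappa)/\tau\to1$ as $\lambda\to\infty$. This proves (a).

**Test error.** The function $\mathbb EF$ is concave in $\lambda$, so its derivative converges to $F_\infty'$. We have $\lambda\,\partial_\lambda S=S-S^2$, and (3) gives $d\lambda/d\kappa=\tau-(\kappa\delta)'$. Therefore
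$$\mathbb Er_1^2=\mathbb EF-\lambda\,\partial_\lambda\mathbb EF\ \longrightarrow\ F_\infty-\lambda F_\infty'=s^2\mathcal R .$$

Apply all of this to $n+1$ samples. The identities (7) hold for any features, so $e=r_1/S_{11}$ is the test residual of the estimator trained on the other $n$ samples. Also $e-r_1/s\to0$ in probability.

If $\phi$ is bounded, then $1/S_{11}\le1+p\|\phi\|_\infty^2/(d\lambda)$. Thus $e^2$ is uniformly integrable, and $\mathbb Ee^2\to\mathcal R$.

In general, let $u=y_1-r_1/s$. For fixed $T$, the clipped prediction satisfies $[y_1-e]_T-[u]_T\to0$ in $L^2$. By uniform integrability, $[u]_T-u\to0$ in $L^2$ as $T\to\infty$, uniformly in $d$. Since $\mathbb E(y_1-u)^2\to\mathcal R$, part (b) follows. ∎

## SM C

We prove Theorem 3.

**(a)** We have $0\le(\kappa\delta)'\le\delta<\tau$, so the denominator in (4) lies in $(0,1]$. By concavity, $\mathcal L-\kappa\mathcal L'\ge\mathcal L(0+)\ge\rho^2$.

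**(b)** As $\tau\to\infty$, the bound $\delta\le\psi$ shows that $\kappa\to0$ and that the denominator in (4) tends to $1$. Since $\mathcal L(0+)\le\mathcal L-\kappa\mathcal L'\le\mathcal L$, we get $\mathcal R\to\mathcal L(0+)\le\mathcal L(1)$. It suffices to show that $\bar M(1)\to0$ weakly as $\psi\to\infty$.

At $\kappa=1$ we have $g_i^\circ\ge1/(1+V_i)$. So $M\preceq(I+\psi A_\psi)^{-1}$, where
$$A_\psi=\frac1\psi\sum_i\frac{v_{i0}\otimes v_{i0}}{1+V_i},\qquad A=\mathbb EA_\psi=\int\mathbb E\frac{v_0\otimes v_0}{1+V}\,\nu(dw_0).$$
The variance formula for Poisson sums gives $\mathbb E\|A_\psi-A\|_F^2\le\psi^{-1}\int\min(w^4,1)\,d\nu\to0$. For every $T>0$ it follows that
$$\limsup_{\psi\to\infty}\langle h,\bar M(1)h\rangle\le\langle h,(I+TA)^{-1}h\rangle .$$
The right side vanishes as $T\to\infty$ if $A$ is injective, which we now prove.

Suppose $Ah=0$, so that $\langle h,v_0\rangle=0$ almost everywhere. Let $U=\sum_{j\ne0}w_jx_j$, and integrate over the weights $(w_j)_{j\ne0}$. Since $h$ is centered,
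$$\mathbb E\big[h(x_0)\{\phi(b+U+w_0x_0)-\phi(b+U)\}\big]=0$$
for almost every $(w_0,b)$. By continuity and the assumptions on the supports, this holds for all $w_0>0$ and $b\in\mathbb R$.

Write the difference in braces as an integral of $\phi'$. The identity becomes $\int\phi'(b+t)\varrho(t)\,dt=0$ for all $b$, where $\varrho\in L^1$ has Fourier transform
$$\int e^{\mathrm i\xi t}\varrho(t)\,dt=\frac{\mathbb Ee^{\mathrm i\xi U}\ \mathbb E[h(x_0)e^{\mathrm i\xi w_0x_0}]}{\mathrm i\xi},\qquad\xi\ne0 .$$
The factor $\mathbb Ee^{\mathrm i\xi U}=\exp\int(\mathbb Ee^{\mathrm i\xi wx_0}-1)\,\nu(dw)$ never vanishes.

We use Wiener's theorem (Rudin, 1991, Theorem 9.3): if the convolution of a bounded function with an $L^1$ function is zero, then the Fourier transform of the latter vanishes on the support of the Fourier transform of the former. Since $\phi'$ is bounded and not constant, the support of its transform contains a nonzero point. Hence there is $\xi\ne0$ such that $\mathbb E[h(x_0)e^{\mathrm i\xi w_0x_0}]=0$ for all $w_0>0$. By conjugation this holds for all $w_0$, and so $h=0$.

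**(c)** Fix $k>0$ and let $\kappa=\psi k$. Since $V\le\|\phi\|_\infty^2$, both $g$ and $g_i^\circ$ equal $(1+O(1/\psi))/(\psi k)$, uniformly. By the Mecke formula, $\psi^{-1}\sum_iv_{i0}\otimes v_{i0}$ has mean $\mathcal K$, and as in (b) it converges to $\mathcal K$. So $\bar M(\psi k)\to k(\mathcal K+k)^{-1}$ in norm. It follows that
$$\mathcal L(\psi k)\to\rho^2+k\operatorname{tr}\big(Q(\mathcal K+k)^{-1}\big),$$
$$\delta(\psi k)=\psi\,\mathbb E\Big[g\Big(D+\sum_j\langle v_j,M_jv_j\rangle\Big)\Big]\to\frac{\mathbb ED}k+\operatorname{tr}\big(\mathcal K(\mathcal K+k)^{-1}\big).$$
By monotonicity, $\kappa(\psi\bar\lambda)/\psi$ converges to the solution $k$ in the statement. The functions $k\mapsto\mathcal L(\psi k)$ and $k\mapsto k\delta(\psi k)$ are concave with smooth limits, so their derivatives converge locally uniformly. Substituting in (4) gives the formula. ∎

## SM D

We prove Theorem 4. Let $z^{(l),\epsilon}$ be the layers of the network in which all weights of modulus at most $\epsilon$ are set to zero. Let $\Delta_l=\mathbb E(z_1^{(l)}-z_1^{(l),\epsilon})^2$. We claim that $\lim_{\epsilon\to0}\limsup_d\Delta_l=0$.

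For $l=1$ this follows from H1 and H2. For $l\ge2$, the two pre-activations differ by
$$\sum_jW^{(l)}_{1j}\mathbf 1_{|W^{(l)}_{1j}|\le\epsilon}\,z_j^{(l-1),\epsilon}+\sum_jW^{(l)}_{1j}\big(z_j^{(l-1)}-z_j^{(l-1),\epsilon}\big).$$
These weights are symmetric and independent of the previous layer, and $\phi$ is bounded. Separating the event that one of them exceeds $T$ in modulus gives
$$\Delta_l\le Cd\,\Big(\mathbb E[W^2\mathbf 1_{|W|\le\epsilon}]+\mathbb E[W^2\mathbf 1_{|W|\le T}]\,\Delta_{l-1}+\mathbb P(|W|>T)\Big).$$
The claim follows by letting $d\to\infty$, then $\epsilon\to0$, and then $T\to\infty$.

The layered graph of retained weights converges locally to a multi-type Poisson tree with finite degrees. Call a last-layer neuron good if it, and every vertex that feeds into it through retained weights, has degree at most $K$. Choose $K(\epsilon)$ so that this has limiting probability at least $1-\epsilon$, and define $\tilde z$ as in SM B. Then $\tilde z$ is $K'$-local with $K'=\max(K^L,16\|\phi\|_\infty^4)$, and
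$$\lim_{\epsilon\to0}\limsup_d\mathbb E(z_1-\mathbb E_xz_1-\tilde z_1)^2=0 .\tag8$$

Centering changes $Z$ by a matrix of rank at most one, so (8) and Lemma 1 give the first half of L1. The proofs of the second half of L1, of L2 and of L4 use only locality, local convergence and exchangeability. They apply unchanged.

It remains to replace L3. Let $A_\epsilon:\mathbb R^p\to L^2(\mu^d)$ map $\theta$ to $\langle\theta,\tilde z\rangle/\sqrt\kappa$. Then $G=(I+A_\epsilon A_\epsilon^*)^{-1}$ and $\kappa(\Sigma+\kappa)^{-1}=(I+A_\epsilon^*A_\epsilon)^{-1}$. For two pruning levels $\epsilon$ and $\epsilon'$, Lemma 1 and exchangeability give
$$|\delta_{d,\epsilon}-\delta_{d,\epsilon'}|\le\frac{\sqrt p}d\|A_\epsilon-A_{\epsilon'}\|_F,\qquad\mathbb E\|G^\epsilon_{11}-G^{\epsilon'}_{11}\|_F^2\le\frac1d\,\mathbb E\|A_\epsilon-A_{\epsilon'}\|_F^2 .$$
By (8), $\delta_\epsilon$ and $\bar M_\epsilon$ are Cauchy as $\epsilon\to0$. Define $\delta$ and $\bar M$ as their limits. Since $\delta(\kappa)\le\psi\|\phi\|_\infty^2/\kappa\to0$, the conclusion of SM B applies. Convergence in probability of the spectrum follows from $\mathbb E|S_{11}-s|\to0$. The proof of Theorem 3(a) gives $\mathcal R\ge\rho^2$. ∎
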